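# The inner-product complexity of deterministic SVM solvers: why Pegasos needs randomness

Claude

*Autonomous unpublished manuscript*

**Abstract** The randomized solver Pegasos trains a Support Vector Machine (SVM) with regularization $\lambda$ to accuracy $\epsilon$ using $\tilde O(1/(\lambda\epsilon))$ inner products. One might hope that a deterministic solver, by choosing among the $m$ examples with enough care, could manage with $\tilde O(m+1/(\lambda\epsilon))$. We prove that this is impossible. Our bound covers every deterministic algorithm that reaches the data through adaptively chosen linear functionals of the Gram matrix, with unlimited computation and memory. Once $1/(\lambda\epsilon)$ exceeds a constant multiple of $\log m$, the optimal number of functionals is $\tilde\Theta(m\min\{(\lambda\epsilon)^{-1/3},m\})$, and a full-batch method attains it. For $\lambda=1/m$ and constant accuracy, the deterministic cost is thus $\tilde\Theta(m^{4/3})$, while the randomized cost is $\tilde O(m)$. The proof extends lower bounds based on tridiagonal matrices from matrix–vector products to arbitrary scalar measurements, gaining a factor of $m$. It also shows that conjugate gradients is optimal, up to a constant, among deterministic methods that use linear information about a positive definite system, as long as its iteration bound is $O(m/\log m)$.

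**Keywords** SVM · Stochastic gradient descent · Derandomization · Lower bounds · Conjugate gradients

## 1 Introduction

Let $(x_1,y_1),\dots,(x_m,y_m)$ be a training set in a Euclidean space, with $\|x_i\|\le1$ and $y_i\in\{+1,-1\}$. Write $z_i=y_ix_i$. Training an SVM means minimizing

$$f(w)=\frac\lambda2\|w\|^2+\frac1m\sum_{i=1}^m\max\{0,1-\langle w,z_i\rangle\}.\tag{1}$$

A vector is $\epsilon$-accurate if its value is within $\epsilon$ of the minimum.

Shalev-Shwartz, Singer, Srebro and Cotter [27] showed that their algorithm Pegasos reaches this accuracy in $\tilde O(1/(\lambda\epsilon))$ steps, each of which takes one inner product. They stress that the training set may be arbitrary, so that all of the randomness belongs to the solver. For the deterministic version of their algorithm, and for the cutting-plane solver [12] against which they compare, the guarantee is larger by a factor of $m$.

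This raises a question about the source of the speedup. Pegasos differs from a batch method in two ways: it updates after every example, and it picks the example at random. Is the first difference enough? We cannot expect a deterministic solver to ignore most of the data. It could, however, spend a few passes finding a good order, a representative subset or a preconditioner, and then proceed with cheap steps. Its cost would then be $\tilde O(m+1/(\lambda\epsilon))$.

We show that no such scheme can be built from inner products. Let $Q^\star(m,\lambda,\epsilon)$ be the least number of linear functionals of the Gram matrix with which a deterministic algorithm can solve Eq. 1 on every training set. For $\lambda,\epsilon\le1/24$ we prove that

$$c\,m\min\Big\{(\lambda\epsilon\log m)^{-1/3},\frac m{\log m}\Big\}-2m\;\le\;Q^\star(m,\lambda,\epsilon)\;\le\;C\,m\min\big\{(\lambda\epsilon)^{-1/3},m\big\}.\tag{2}$$

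The lower bound is our main result. The upper bound comes from a method that makes only whole passes over the data. Hence, without randomness, working on one example at a time saves at most a logarithmic factor in the worst case. When $\lambda=1/m$, as in all four kernel experiments of [27], constant accuracy takes $\tilde\Theta(m^{1/3})$ passes deterministically and $\tilde O(1)$ passes with Pegasos. The lower bound holds even for telling separable data from data on which every predictor has average hinge loss at least $1/2$.

These are query bounds over the real numbers. They do not bound the running time of arbitrary programs, which may exploit the coordinates of the examples or compute many inner products together by fast matrix multiplication.

Earlier work falls into several groups.

**Ordering rules** Sun and Ye [28] proved a polynomial gap between cyclic and randomized coordinate descent. Arjevani and Shamir [2] gave lower bounds for oblivious methods, whose update schedules do not depend on the instance. Such results leave room for adaptive rules, for example greedy selection or gradient balancing [20]. Our bound allows any adaptive rule.

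**Finite-sum lower bounds** Agarwal and Bottou [1] and Woodworth and Srebro [31] bounded the deterministic complexity of minimizing a sum of convex functions, and [31] separates it from the randomized complexity. Their hard components are not losses of linear predictors. For a linear predictor, a single nonzero gradient reveals the example, so counting gradient calls cannot give a bound much above $m$. This is why we count inner products.

**Matrix–vector products** Karmarkar, O'Carroll and Sidford [14] find a separator for data of margin $\gamma$ with $\tilde O(\gamma^{-2/3})$ products by the data matrix and its transpose. Kornowski and Shamir [16] proved a matching deterministic lower bound, which is the closest result to ours. Wu and Fang [32] report the same exponent for randomized algorithms. For quadratic problems see [4,18]. This model charges a step on one example as much as a whole pass, so it cannot show whether such steps help. For inner products, [16] yields only $\tilde\Omega(\gamma^{-2/3})$. Our bound is larger by a factor of $m$.

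**Scalar queries** Traub and Woźniakowski [29] asked whether Krylov information is optimal for linear systems, both among matrix–vector products and among general adaptive linear functionals. The first case is settled in [7,22]. Section 5 answers the second, up to a constant, for large positive definite systems. Other work on scalar queries concerns single entries [3,5], bilinear queries for other matrix problems [24], or few rounds of adaptivity [13]. We know of no earlier superlinear bound for SVM training under fully adaptive linear measurements.

**Borrowed techniques** The tridiagonal hard instances are classical [22]. The plan of making many weak queries behave like a few strong ones is in the spirit of lifting theorems [6,25]. Lemma 1 is a regularized form of the scalings of Forster [9] and Gurvits [10]. Confining updates to directions that are far from their limits is an idea from discrepancy theory [19,26]. We use Kashin's theorem [15] to obtain bounded coefficients, as in [21].

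## 2 The model and the adversary

We first define the class of algorithms. We then describe the matrices that defeat them and outline how these matrices are built.

### 2.1 Measurements

Let $K_{ij}=\langle z_i,z_j\rangle$. The matrices that arise in this way are exactly the positive semidefinite matrices with diagonal entries at most 1. A *measurement* returns the number $\langle\Phi,K\rangle=\operatorname{tr}(\Phi K)$ for a symmetric matrix $\Phi$.

A *deterministic algorithm with budget $Q$* makes at most $Q$ measurements. Each is an arbitrary function of the earlier answers, and the output is an arbitrary function of all the answers. A solver outputs $\alpha\in\mathbb R^m$, which stands for $w=\sum_i\alpha_iz_i$.

The inner product of two linear combinations of examples has the form $\alpha^\top K\alpha'$, so it is one measurement. A step of Pegasos or of dual coordinate ascent [11] costs $O(1)$ measurements. Computing $K\alpha$, which determines $f(w)$ and a sub-gradient, costs $m$. Forming linear combinations and computing with scalars are free.

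### 2.2 Matrices that carry a chain

Fix a subspace $F\subseteq\mathbb R^m$. We identify symmetric operators on $F$ with $m\times m$ matrices that vanish on $F^\perp$, and take their inverses within $F$. Let $J$ be a symmetric tridiagonal matrix indexed by $0,\dots,N$. Let $V$ have columns $v_0,\dots,v_N\in F$, with $\|v_0\|=1$. We say that $K$ *carries $J$ along $V$* if

$$K=M+V(J-D)V^\top,\qquad \tfrac12I\preceq M\preceq\tfrac32I,\qquad Mv_0=v_0,\qquad V^\top M^{-1}V=D^{-1},\tag{3}$$

for some operator $M$ on $F$ and some diagonal matrix $D$ with diagonal entries in $[1/4,3]$.

The columns of $M^{-1/2}VD^{1/2}$ are orthonormal, so $M-VDV^\top\succeq0$. Thus $J\succeq0$ implies $K\succeq0$. Direct multiplication gives

$$KM^{-1}VD=VJ.\tag{4}$$

If $\mu I\preceq J\preceq\mu'I$ with $\mu>0$, then $(\mu/3)D\preceq J\preceq4\mu'D$. Together with Eq. 4, this yields

$$\min\{1,\mu/3\}\,M\preceq K\preceq\max\{1,4\mu'\}\,M,\qquad V^\top K^{-1}V=J^{-1}.\tag{5}$$

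### 2.3 Outline of the adversary

The adversary adds one link of the chain after each block of about $m$ measurements, as in Fig. 1. We write $u\odot v=uv^\top+vu^\top$.

**Fig. 1** The adversary

> INPUT: $F$ of dimension $n$, a unit vector $v_0\in F$, and $J$
>
> INITIALIZE: $M_0=I$ and $K_0=I+(J_{00}-1)v_0v_0^\top$
>
> FOR $t=1,\dots,N$
>
> - Answer the next $\lfloor n/100\rfloor$ measurements according to $K_{t-1}$.
> - Find $v_t$ and small matrices $\Psi_t,\Omega_t$ such that all measurements so far vanish on $v_{t-1}\odot v_t-\Psi_t$ and on $v_tv_t^\top-\Omega_t$.
> - For a suitable scalar $a$, set $M_t=M_{t-1}-J_{t-1,t}\Psi_t-a\Omega_t$.
> - Set $K_t=K_{t-1}+J_{t-1,t}(v_{t-1}\odot v_t-\Psi_t)+a(v_tv_t^\top-\Omega_t)$.
>
> OUTPUT: $K_N$

The difficulty is that $v_t$ has only $m$ coordinates, while about $mN$ answers must be preserved. Only the latest block can be handled by linear constraints on $v_t$. The older answers are preserved by correcting $M$.

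A rough count shows why this can work. A random rank-one matrix of unit norm has a component of squared Frobenius norm about $N/m$ in a given subspace of dimension $mN$. So $N$ links of strength $L$ call for corrections of total squared norm about $L^2N^2/m$. This is small compared with $\|I\|_F^2$ when $LN\ll m$. The next section turns this count into a proof.

## 3 Analysis

The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line. Constants with subscripts stay fixed. For matrices, $\|\cdot\|$ is the operator norm, and orthonormality refers to the trace inner product. A symmetric matrix is *supported on* a subspace if its range lies in that subspace.

The measurements may be concentrated on a few directions. Our first lemma spreads them out by a change of scale that affects few directions substantially.

**Lemma 1** *Let $G\subseteq\mathbb R^m$ be a subspace, let $W$ be a space of symmetric matrices of dimension at most $Q$, and let $N>0$. There is an operator $A$ on $G$ with $0\preceq A\preceq I_G$ and $\operatorname{tr}(I_G-A^2)\le Q/N$ such that every orthonormal basis $B_1,\dots,B_q$ of $AWA$ satisfies $\sum_jB_j^2\preceq NI$.*

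*Proof* The sum $\sum_jB_j^2$ does not depend on the orthonormal basis. Fix a basis $(\Phi_j)$ of $W$. For an operator $X\succeq0$ on $G$ and for $\eta>0$, put

$$\Phi_j^X=X^{1/2}\Phi_jX^{1/2},\qquad\Gamma(X)_{jk}=\langle\Phi_j^X,\Phi_k^X\rangle,\qquad T_\eta(X)=\sum_{j,k}\big[(\Gamma(X)+\eta I)^{-1}\big]_{jk}\Phi_j^X\Phi_k^X.$$

Diagonalizing $\Gamma(X)$ shows that $T_\eta(X)=\sum_j\frac{\gamma_j}{\gamma_j+\eta}B_j^2$. Here the $\gamma_j$ are the nonzero eigenvalues of $\Gamma(X)$, and the $B_j$ form an orthonormal basis of $X^{1/2}WX^{1/2}$. Hence $T_\eta(X)$ is positive semidefinite, has trace at most $Q$, and increases to $\sum_jB_j^2$ as $\eta\downarrow0$.

Consider the function

$$\tfrac12\log\det(\Gamma(X)+\eta I)+N(\operatorname{tr}X-\log\det X)$$

on positive definite operators on $G$. The first term is bounded below and the second has compact sublevel sets, so there is a minimizer $X_\eta$. The derivative along $X^{1/2}(I+sH)X^{1/2}$ at $s=0$ is $\langle H,T_\eta(X)+N(X-I_G)\rangle$. Therefore

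$$T_\eta(X_\eta)=N(I_G-X_\eta).$$

It follows that $X_\eta\preceq I_G$, that $\operatorname{tr}(I_G-X_\eta)\le Q/N$, and that $T_\eta(X_\eta)\preceq NI$.

Let $X$ be a limit point of $X_\eta$ as $\eta\to0$. For fixed $\eta'$ and all $\eta<\eta'$ we have $T_{\eta'}(X_\eta)\preceq T_\eta(X_\eta)\preceq NI$. By continuity, $T_{\eta'}(X)\preceq NI$. Now let $\eta'\to0$ and take $A=X^{1/2}$. □

To bound the corrections we use a standard inequality [30, Theorem 4.1.1]. If a $d_1\times d_2$ matrix $Y$ is a linear function of a standard Gaussian vector, then

$$\mathbb E\|Y\|\le\sqrt{2\max\{\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\}\log(d_1+d_2)}.\tag{6}$$

By Jensen's inequality, replacing the vector by a centered Gaussian of smaller covariance cannot increase $\mathbb E\|Y\|$.

**Lemma 2** *Let $B_1,\dots,B_q$ be orthonormal symmetric $m\times m$ matrices with $\sum_jB_j^2\preceq NI$, where $N\ge1$ and $m\ge2$. Let $g$ be a centered Gaussian vector with covariance $\Sigma\preceq(6/m)I$.*

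*(a) For a fixed $q\times m$ matrix $T$, the matrix $Y=\sum_j(Tg)_jB_j$ satisfies*

$$\mathbb E\|Y\|\le C\|T\|\sqrt{\frac{N\log m}m},\qquad\mathbb E\|Y\|_F^2\le\frac{C\|T\|_F^2}m.$$

*(b) The matrix $\mathcal B(g)$ with rows $(B_jg)^\top$ satisfies*

$$\mathbb E\|\mathcal B(g)\|\le C\sqrt{\frac{N\log m}m},\qquad\mathbb E\|\mathcal B(g)\|_F^2\le CN.$$

*(c) Let $\Omega(g)=\Sigma+\sum_j\langle B_j,gg^\top-\Sigma\rangle B_j$. Then $gg^\top-\Omega(g)$ is orthogonal to every $B_j$, and for any fixed symmetric $Z$,*

$$\mathbb E\|\Omega(g)\|\le\frac{CN\log m}m,\qquad\mathbb E\|\Omega(g)\|_F^2\le\frac{CN}m,\qquad\mathbb E|\langle Z,\Omega(g)\rangle|\le\frac{C\|Z\|_F}{\sqrt m}.$$

*Proof* We have $q\le m^2$, and taking traces gives $q\le mN$.

(a) The covariance of $Tg$ is at most $(6/m)\|T\|^2I$, so Eq. 6 gives the first bound. The second follows from $\|Y\|_F=\|Tg\|$.

(b) For a standard Gaussian argument, $\mathbb E\mathcal B\mathcal B^\top=I$ and $\mathbb E\mathcal B^\top\mathcal B=\sum_jB_j^2$. So Eq. 6 gives the first bound. Also $\mathbb E\|\mathcal B(g)\|_F^2\le6q/m$.

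(c) The orthogonality is immediate. Let $\Pi$ be the orthogonal projection onto the span of the $B_j$, and write $\Omega(g)=\Sigma+Y$ with $Y=\Pi(gg^\top-\Sigma)$. The term $\Sigma$ obeys all three bounds, since $\|\Sigma\|\le6/m$ and $\|\Sigma\|_F\le6/\sqrt m$.

For symmetric $B$, the variance of $g^\top Bg$ is at most $72\|B\|_F^2/m^2$. Applying this to each $B_j$ and to $\Pi(Z)$ gives the second and third bounds for $Y$.

For the first, let $g'$ be an independent copy of $g$. The vectors $h=(g+g')/\sqrt2$ and $h'=(g-g')/\sqrt2$ are again independent copies of $g$, and $gg^\top-g'g'^\top=h\odot h'$. By Jensen's inequality,

$$\mathbb E\|Y\|\le\mathbb E\|\Pi(h\odot h')\|=2\,\mathbb E\Big\|\sum_j(\mathcal B(h)h')_jB_j\Big\|.$$

Apply (a) conditionally on $h$, and then (b). □

We can now show that the adversary succeeds.

**Theorem 1** *There is an absolute constant $c_0>0$ with the following property. Let $m\ge2$ and $N\ge1$ be integers, let $L\ge1$, and assume that $NL\log m\le c_0m$. Let $F\subseteq\mathbb R^m$ have dimension $n\ge m/3$, and let $v_0\in F$ be a unit vector. Let $J$ be a symmetric tridiagonal matrix, indexed by $0,\dots,N$, with entries in $[-L,L]$.*

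*Then, for every deterministic algorithm with budget $mN/600$ and output in $\mathbb R^m$, one can choose an operator $K$ on $F$ that carries $J$ along some $V=(v_0,\dots,v_N)$, in such a way that:*

*(i) the output of the algorithm on $K$ is orthogonal to $v_N$;*

*(ii) the answers that the algorithm receives on $K$ do not depend on $J_{NN}$;*

*(iii) if $v_0=m^{-1/2}\mathbf 1$, then $K_{ii}\le2$ for all $i$.*

*Proof* Taking $c_0$ small forces $m$ to be large and $NL/m$ to be small. In particular, the measurements fit into $N$ blocks of size $\lfloor n/100\rfloor$. Block $t$ is answered according to $K_{t-1}$. Let $W_t$ be the span of the measurement matrices in the first $t$ blocks. We construct $K_t$ so that $K_t-K_{t-1}\perp W_t$. All answers are then correct for $K=K_N$.

After stage $t$ we will have $K_t=M_t+V_t(J_t-D_t)V_t^\top$. Here $V_t=(v_0,\dots,v_t)$, $J_t$ is the corresponding leading block of $J$, and $D_t=\operatorname{diag}(d_0,\dots,d_t)$. We maintain two invariants.

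1. $M_t=I+Z_0+Z_1$, where each $Z_\pi$ satisfies $\|Z_\pi\|\le1/4$ and $\|Z_\pi\|_F^2\le C_1Lt$.
2. For $s\le t$, the vector $p_s=M_t^{-1}v_s$ does not depend on $t$ and is orthogonal to $v_{s+1},\dots,v_t$. Moreover, $d_s=1/\langle p_s,v_s\rangle\in[1/4,3]$.

The constant $C_1$ is fixed below, independently of $c_0$. We may therefore assume that $C_1LN\le n/6400$. The invariants hold at $t=0$ with $Z_0=Z_1=0$, $p_0=v_0$ and $d_0=1$. At $t=N$ they give Eq. 3. Stage $t$ has four steps.

*Step 1: choosing where to correct.* Write $Z=Z_{t\bmod2}$, and let $Z'$ be the other of the two matrices. Call the span of the eigenvectors of $Z$ in $F$ with eigenvalues in $[-1/8,1/8]$ the *low subspace*. Its codimension in $F$ is at most $64\|Z\|_F^2\le n/100$. Let $G_t$ consist of the vectors in the low subspace that are orthogonal to $p_0,\dots,p_{t-1}$.

Apply Lemma 1 to $G_t$ and $W_t$, with $Q=nN/100$, to obtain $A_t$. Let $G_t^+$ be the span of the eigenvectors of $A_t^2$ with eigenvalues at least $1/2$. Since $\operatorname{tr}(I_{G_t}-A_t^2)\le n/100$,

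$$\operatorname{codim}_FG_t^+\le N+\frac{3n}{100}.\tag{7}$$

On $G_t^+$ the inverse $A_t^{-1}$ is defined and has norm at most $\sqrt2$. We will choose $v_t\in G_t^+$ and set $g_t=A_t^{-1}v_t$.

*Step 2: hiding the link.* We construct a linear map $x\mapsto\Psi(x)$ on $G_{t-1}^+$ such that

$$v_{t-1}\odot x-\Psi(x)\perp W_t\tag{8}$$

whenever $x$ satisfies a certain set of at most $4N+n/100$ homogeneous linear conditions. For $t=1$, take $G_0^+=F$ and $\Psi=0$, with one condition for each measurement.

For $t\ge2$, abbreviate $A=A_{t-1}$ and $g=g_{t-1}$. The vector $Ap_{t-1}$ is nonzero, because its inner product with $g$ is $1/d_{t-1}$. Let $e$ be its normalization and let $P=I-ee^\top$. Choose an orthonormal basis $(B_j)$ of $AW_{t-1}A$ that diagonalizes the quadratic form $B\mapsto\|PBP\|_F^2$, so that $\langle B_j,PB_kP\rangle=\theta_j\delta_{jk}$. We have

$$\sum_j(1-\theta_j)\le2\sum_j\|B_je\|^2\le2N.$$

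Hence at most $4N$ indices have $\theta_j<1/2$. Define

$$Y(x)=\sum_{j:\,\theta_j\ge1/2}\frac2{\theta_j}\langle B_jg,A^{-1}x\rangle B_j,\qquad\Psi(x)=AP\,Y(x)\,PA.\tag{9}$$

For every $\Phi\in W_{t-1}$,

$$\langle\Phi,\,v_{t-1}\odot x-\Psi(x)\rangle=\langle A\Phi A,\;g\odot A^{-1}x-PY(x)P\rangle.$$

By construction, the matrix $g\odot A^{-1}x-PY(x)P$ is orthogonal to every $B_j$ with $\theta_j\ge1/2$. Orthogonality to the remaining $B_j$ takes at most $4N$ conditions on $x$. The measurements of block $t$ take at most $n/100$ more. This proves the claim about Eq. 8.

The matrix $\Psi(x)$ is supported on $G_{t-1}$, so it annihilates $p_0,\dots,p_{t-2}$. It also annihilates $p_{t-1}$, because $PAp_{t-1}=0$.

*Step 3: choosing $v_t$.* Let $H$ be the subspace of those $x\in G_{t-1}^+\cap G_t^+$ that satisfy the conditions of Step 2 and also $\langle Z',\Psi(x)\rangle=0$. If $t=N$, the algorithm has finished, and we further require $x$ to be orthogonal to its output. By Eq. 7, the codimension of $H$ in $F$ is at most $6N+7n/100+2\le n/4$.

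Draw $v_t$ from the centered Gaussian distribution on $H$ with covariance $I_H/n$. Then $g_t$ has covariance at most $(6/m)I$, and so does $A_{t-1}^{-1}v_t$ when $t\ge2$. Define $\mathcal B(g_t)$ and $\Omega(g_t)$ as in Lemma 2, using an orthonormal basis of $A_tW_tA_t$. Put

$$\Omega_t=A_t\Omega(g_t)A_t,\qquad\Psi_t=\Psi(v_t).$$

The matrix $\Omega_t$ is supported on $G_t$, and Lemma 2(c) gives

$$v_tv_t^\top-\Omega_t\perp W_t.\tag{10}$$

For suitable constants, each of the following nine statements fails with probability at most $1/10$:

$$\tfrac12\le\|v_t\|^2\le2,\qquad\|v_t\|_\infty^2\le\frac{C\log m}m,\tag{11}$$

$$\|\mathcal B(g_t)\|\le C\sqrt{\frac{N\log m}m},\qquad\|\mathcal B(g_t)\|_F^2\le CN,\tag{12}$$

$$\|\Omega_t\|\le\frac{CN\log m}m,\qquad\|\Omega_t\|_F^2\le\frac{CN}m,\qquad|\langle Z,\Omega_t\rangle|\le C,\tag{13}$$

$$\|\Psi_t\|\le\frac{CN\log m}m,\qquad\|\Psi_t\|_F^2\le\frac{CN}m.\tag{14}$$

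Eq. 11 follows from Chebyshev's inequality and the Gaussian tail bound. Eqs. 12 and 13 follow from Lemma 2(b,c), Markov's inequality and $\|Z\|_F\le\sqrt m$.

For Eq. 14 with $t\ge2$, apply Lemma 2(a) to Eq. 9. The operator and Frobenius norms of the coefficient matrix are at most four times those of $\mathcal B(g_{t-1})$. These norms do not depend on the choice of orthonormal basis, and Eq. 12 bounded them at the previous stage. Eq. 12 itself uses no earlier estimate, so the constants do not grow with $t$.

Fix a vector $v_t$ for which all nine statements hold.

*Step 4: updating.* For a scalar $a\in[J_{tt}-3,J_{tt}]$, make the replacements

$$Z\leftarrow Z-a\Omega_t,\qquad Z'\leftarrow Z'-J_{t-1,t}\Psi_t.$$

Since $|a|\le4L$, both changes have operator norm at most $1/16$ when $c_0$ is small.

After its low subspace is computed at stage $t$, the matrix $Z$ receives at most two changes before that subspace is computed again. One is a multiple of $\Omega_t$ and the other is a multiple of $\Psi_{t+1}$. Both are supported on $G_t$. Thus the block of $Z$ on the low subspace has norm at most $1/8+2/16$, and the rest of $Z$ is unchanged. This preserves $\|Z_\pi\|\le1/4$.

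By Eqs. 13 and 14, and since $\langle Z',\Psi_t\rangle=0$, each $\|Z_\pi\|_F^2$ grows by at most $CL+CL^2N/m$. As $LN\le m$, this is at most $C_1L$ for an absolute constant $C_1$. So the first invariant holds for every $a$ in the interval.

Let $M(a)$ be the resulting matrix $I+Z_0+Z_1$, and put $d(a)=1/(v_t^\top M(a)^{-1}v_t)$. This function is continuous, and by Eq. 11 its values lie in $[1/4,3]$. By the intermediate value theorem, some $a$ in the interval satisfies $a+d(a)=J_{tt}$. With this $a$, set $M_t=M(a)$ and $d_t=d(a)$.

Both $\Omega_t$ and $\Psi_t$ annihilate $p_0,\dots,p_{t-1}$, and $v_t\in G_t$ is orthogonal to these vectors. Hence the second invariant holds. Finally,

$$K_t-K_{t-1}=J_{t-1,t}(v_{t-1}\odot v_t-\Psi_t)+a(v_tv_t^\top-\Omega_t),$$

which is orthogonal to $W_t$ by Eqs. 8 and 10. This completes stage $t$.

Property (i) was imposed in Step 3. The entry $J_{NN}$ is first used in Step 4 of the last stage, after all answers have been given, which proves (ii). For (iii), Eq. 11 and $\|J\|\le3L$ give

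$$K_{ii}\le\frac32+3L(N+1)\frac{C\log m}m\le2.\qquad\square$$

We next choose a chain whose last diagonal entry decides whether the data are separable. We need Kashin's theorem [15]: there is an absolute constant $c_1\in(0,1]$ such that every $\mathbb R^m$ has a subspace $F_0$ of dimension $\lfloor m/2\rfloor$ on which $\|x\|_1\ge c_1\sqrt m\,\|x\|$.

**Theorem 2** *Let $m\ge2$ and let $N$ be an integer with $1\le N\le c_0m/\log m$. For every deterministic algorithm with budget $mN/600$ there are two training sets of size $m$ on which it receives the same answers, and which have the following properties.*

*(a) For the first set there is a vector $u$ with $\langle u,z_i\rangle=1$ for all $i$ and $\|u\|^2\le CN^3\log m$.*

*(b) For the second set there is a vector $\beta\in[0,1]^m$ with $\frac1m\sum_i\beta_i=\frac12$ and $\sum_i\beta_iz_i=0$. In particular, every $w$ has average hinge loss at least $1/2$.*

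*Proof* Let $v_0=m^{-1/2}\mathbf 1$ and $F=(F_0\cap v_0^\perp)\oplus\operatorname{span}(v_0)$. The dimension of $F$ is at least $m/3$. Put $L=c_0m/(N\log m)$ and $\delta=c_1/(5\sqrt N)$. For $\chi\in\{0,1\}$, define $J$ by the quadratic form

$$h^\top Jh=\frac L2\Big[(\delta h_0-h_1)^2+\sum_{t=2}^N(h_{t-1}-h_t)^2+\chi h_N^2\Big].$$

Both matrices are positive semidefinite, have entries in $[-L,L]$, and agree except at $J_{NN}$. A measurement of $K/2$ is a measurement of $K$. Theorem 1 therefore gives two matrices $K$ such that $K/2$ is a valid Gram matrix in both cases and the algorithm receives the same answers on both.

Suppose that $\chi=1$. The $N+1$ linear forms that are squared above are linearly independent and sum to $\delta h_0$. Hence $(J^{-1})_{00}=2(N+1)/(L\delta^2)$. Let $u$ have the coefficient vector $2K^{-1}\mathbf 1$. Then all margins equal 1, and Eq. 5 gives

$$\|u\|^2=2m\,v_0^\top K^{-1}v_0=\frac{4m(N+1)}{L\delta^2}\le CN^3\log m.$$

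Suppose now that $\chi=0$. The vector $h=(1,\delta,\dots,\delta)$ satisfies $Jh=0$. By Eq. 4, the vector $p=M^{-1}VDh$ satisfies $Kp=0$. By Eq. 3, the difference

$$p-v_0=\delta\sum_{t\ge1}d_tM^{-1}v_t$$

is orthogonal to $v_0$, and

$$\|p-v_0\|^2\le2(p-v_0)^\top M(p-v_0)=2\delta^2\sum_{t\ge1}d_t\le6N\delta^2\le c_1^2/4.$$

Given $x\in F$, let $x'$ be obtained by subtracting the mean of the entries of $x$ from each entry. Then $x'\in F_0$ and $\|x'\|_1\le2\|x\|_1$. Consequently,

$$\sqrt m\,|\langle p-v_0,x\rangle|\le\frac{c_1}2\sqrt m\,\|x'\|\le\|x\|_1.$$

By the Hahn–Banach theorem, there is a vector $\eta\in[-1,1]^m$ whose projection onto $F$ is $\sqrt m(p-v_0)$. The vector $\beta=(\mathbf 1+\eta)/2$ lies in $[0,1]^m$, and its projection onto $F$ is $\sqrt m\,p/2$. So its entries have mean $1/2$ and $K\beta=0$, which means that $\sum_i\beta_iz_i=0$. The last claim follows from $\max\{0,s\}\ge\beta_is$. □

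Either outcome is easy to verify, since $m$ measurements suffice to check $u$ or $\beta$. The cost in Theorem 2 is the cost of finding these vectors. Our main result follows by adding one coordinate that moves the instance to the scale $\epsilon$.

**Theorem 3** *For all $m\ge4$ and $\lambda,\epsilon\in(0,1/24]$,*

$$Q^\star(m,\lambda,\epsilon)\ge c\,m\min\Big\{(\lambda\epsilon\log m)^{-1/3},\frac m{\log m}\Big\}-2m.$$

*Proof* Let $m'=\lfloor m/2\rfloor$ and $\nu=m'/m\in[1/3,1/2]$. Define

$$\rho=24\epsilon,\qquad s^\star=2(1-\rho),\qquad a=\frac{\nu/4-\lambda s^\star}{1-\nu}\in[0,1/4].$$

From vectors $z_1,\dots,z_{m'}$, form $m$ signed examples: the vectors $(1/2,z_i/2)$, together with $m-m'$ copies of $(-a,0)$. Their norms are at most 1. Any measurement of their Gram matrix can be answered with one measurement of the Gram matrix of the $z_i$.

Take a solver with budget $Q$, and let it spend $m$ more measurements to compute the objective value of its output. Let $N$ be the integer part of a sufficiently small constant times the minimum in the statement. If $N=0$, there is nothing to prove. Otherwise, suppose that $Q+m\le m'N/600$. Theorem 2 gives two sets on which the computed values are equal. By the choice of $N$, the first set has $\|u\|^2\le1/(576\lambda\epsilon)$.

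The number $a$ was chosen so that $s^\star$ minimizes

$$\psi(s)=\frac\lambda2s^2+(1-\nu)(1+as)+\frac\nu2\Big(1-\frac s2\Big).$$

On the second set, weighting the first $m'$ losses by $\beta$ shows that $f(s,w)\ge\psi(s)\ge\psi(s^\star)$ for all $(s,w)$. On the first set, the point $(s^\star,2\rho u)$ has no loss on the first $m'$ examples. Its value is

$$\psi(s^\star)-\frac{\nu\rho}2+2\lambda\rho^2\|u\|^2\le\psi(s^\star)-4\epsilon+2\epsilon.$$

The computed value is therefore at most $\psi(s^\star)-\epsilon$ on the first set and at least $\psi(s^\star)$ on the second. This contradiction shows that $Q+m>m'N/600$. □

The same argument applies to the problem that the Perceptron solves.

**Corollary 1** *A deterministic algorithm that finds a strict separator for every training set of margin at least $\gamma$ needs a budget of at least $c\,m\min\{(\gamma^2\log m)^{-1/3},\,m/\log m\}-2m$.*

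*Proof* Choose $N$ in Theorem 2 as large as possible subject to $CN^3\log m\le\gamma^{-2}$. The first set then has margin at least $\gamma$, and the second has no strict separator. Checking the output with $m$ more measurements would distinguish them. □

## 4 A matching batch solver

The exponent in the upper bound of Eq. 2 is known for hard margins [14] and for quadratics [18]. We give a short proof for Eq. 1 in order to show that Theorem 3 is tight. It combines smoothing [23] with the classical method of minimizing over the span of all past gradients (see [8]).

**Theorem 4** *For $\lambda,\epsilon\in(0,1]$ we have $Q^\star(m,\lambda,\epsilon)\le Cm\min\{(\lambda\epsilon)^{-1/3},m\}$. The bound is attained by an algorithm that only computes products $K\alpha$.*

*Proof* Since $m$ products determine $K$, it suffices to prove the first bound in the minimum. Let $f_\rho$ be Eq. 1 with the hinge loss replaced by $s\mapsto\max_{0\le\beta\le1}\{\beta(1-s)-\rho\beta^2/2\}$. This loss is $(1/\rho)$-smooth, and $f-\rho/2\le f_\rho\le f$.

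The algorithm keeps a subspace $U$, spanned by vectors for which both $\alpha$ and $K\alpha$ are known. It therefore knows $f_\rho$ on $U$. A step finds the minimizer $w_t$ of $f_\rho$ on $U$ and adds $g_t=\nabla f_\rho(w_t)$ to $U$. This takes one product. Each $g_t$ is orthogonal to the current subspace, and hence to all earlier gradients.

Fix $\rho$. Let $w^\star$ minimize $f_\rho$, put $\Delta_t=f_\rho(w_t)-f_\rho(w^\star)$, and suppose that $\Delta_k>0$. Along the direction $g_t$, the function $f_\rho$ is smooth with constant

$$L_t=\lambda+\frac1{\rho m}\sum_i\frac{\langle z_i,g_t\rangle^2}{\|g_t\|^2}.$$

Hence $\Delta_t-\Delta_{t+1}\ge\|g_t\|^2/(2L_t)$. Orthogonality gives $\sum_{t<k}L_t\le\lambda k+1/\rho$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_{t<k}\|g_t\|\Big)^2\le2\Delta_0(\lambda k+1/\rho).$$

Convexity gives $\Delta_k\le\langle g_t,w_t-w^\star\rangle=\langle g_t,w_0-w^\star\rangle$. By Bessel's inequality and strong convexity,

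$$\Delta_k^2\sum_{t<k}\|g_t\|^{-2}\le\|w_0-w^\star\|^2\le2\Delta_0/\lambda.$$

Hölder's inequality now yields

$$k^3\le\Big(\sum_{t<k}\|g_t\|\Big)^2\sum_{t<k}\|g_t\|^{-2}\le4\Big(\frac{\Delta_0}{\Delta_k}\Big)^2\Big(k+\frac1{\lambda\rho}\Big).$$

If $U$ initially contains a $2\rho$-accurate point for $f$, then $\Delta_0\le5\rho/2$. After $k=\lceil15(\lambda\rho)^{-1/3}\rceil$ steps, the last inequality forces $\Delta_k\le\rho/2$, so $w_k$ is $\rho$-accurate. Start from $U=\{0\}$ and run such phases with $\rho=1,\frac12,\frac14,\dots$ until $\rho\le\epsilon$. The phase lengths sum to $O((\lambda\epsilon)^{-1/3})$. □

## 5 Other loss functions and linear systems

Theorem 1 does not refer to the hinge loss. We give two further uses of it.

### 5.1 Convex margin losses

Let $\ell\ge0$ be convex, with $\ell(0)>0$ and $\ell(s)\to0$ as $s\to\infty$. The logistic loss and the squared hinge loss are examples. On the second set of Theorem 2, Jensen's inequality gives

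$$\frac1m\sum_i\ell(\langle w,z_i\rangle)\ge\frac1m\sum_i\beta_i\,\ell(\langle w,z_i\rangle)\ge\frac{\ell(0)}2.$$

Fix $s$ with $\ell(s)\le\ell(0)/8$. On the first set, the point $su$ has regularized objective at most $\ell(0)/4$, provided that $\lambda s^2\|u\|^2\le\ell(0)/4$. A solver with accuracy $\ell(0)/8$ would thus distinguish the two sets. It needs a budget of at least $c_\ell\,m\min\{(\lambda\log m)^{-1/3},m/\log m\}-2m$, where $c_\ell>0$ depends only on $\ell$.

### 5.2 Linear systems and ridge regression

Now let $K$ be positive definite, let $v_0=m^{-1/2}\mathbf 1$, and write $\|\alpha\|_K^2=\alpha^\top K\alpha$. We say that $\alpha$ solves $K\alpha=v_0$ to accuracy $\epsilon$ if $\|\alpha-K^{-1}v_0\|_K\le\epsilon\|K^{-1}v_0\|_K$.

**Theorem 5** *Let $0<\epsilon\le1/2$, and let $m$ and $\kappa$ exceed an absolute constant. Consider deterministic algorithms that solve $K\alpha=v_0$ to accuracy $\epsilon$.*

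*(a) Doing so whenever $I\preceq K\preceq\kappa I$ requires a budget of $c\,m\min\{\sqrt\kappa\log(1/\epsilon),\,m/\log m\}$.*

*(b) Doing so whenever $K\succeq I$ and $\max_iK_{ii}\le12$ requires a budget of $c\,m^{4/3}(\log m)^{-1/3}$.*

*Proof* For $r\in(0,1)$, let $J^{(r)}$ be tridiagonal, with diagonal $\frac14(1,1+r^2,\dots,1+r^2,1)$ and off-diagonal entries $-r/4$. Its inverse has entries $4r^{|s-t|}/(1-r^2)$. By Gershgorin's theorem, its spectrum lies in $[(1-r)^2/4,1]$.

Apply Theorem 1 with $F=\mathbb R^m$ and $J=LJ^{(r)}$. The output $\alpha$ is orthogonal to $v_N$. By the Cauchy–Schwarz inequality and Eq. 5,

$$\frac{\|\alpha-K^{-1}v_0\|_K}{\|K^{-1}v_0\|_K}\ge\frac{|v_N^\top K^{-1}v_0|}{\sqrt{(v_N^\top K^{-1}v_N)(v_0^\top K^{-1}v_0)}}=r^N.$$

The same argument applies when the algorithm is run on a fixed positive multiple of $K$.

For (a), take $L=1$ and $r=1-12/\sqrt\kappa$. By Eq. 5, the spectrum of $(\kappa/6)K$ lies in $[1,\kappa]$. Also $r^N\ge e^{-24N/\sqrt\kappa}$. So a budget of $mN/600$ is insufficient whenever $N\le c_0m/\log m$ and $N<\sqrt\kappa\log(1/\epsilon)/24$.

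For (b), take $r=1-1/(4N)$ and $L=64N^2$, where $N$ is the largest integer with $64N^3\log m\le c_0m$. Then $J\succeq I$, so $6K\succeq I$ by Eq. 5. The diagonal entries of $6K$ are at most 12, and $r^N\ge3/4>\epsilon$. □

Conjugate gradients uses $O(m\sqrt\kappa\log(1/\epsilon))$ measurements. By part (a), this is optimal up to a constant whenever $\sqrt\kappa\log(1/\epsilon)=O(m/\log m)$. The conclusion extends to the residual criterion of [29] when $\epsilon\le1/\kappa$, because a relative residual of $\epsilon$ gives accuracy $\epsilon\sqrt\kappa\le\sqrt\epsilon$ in our sense.

The systems in part (b) are the duals of ridge regression problems with bounded examples and $\lambda$ of order $1/m$. Randomized coordinate descent solves them with $O(m\log(1/\epsilon))$ measurements [17]. So no deterministic method in our model matches it either.

## 6 Kernels and the bias term

Our model sees only the Gram matrix, so the lower bounds apply to solvers for general Mercer kernels. They hold even if an entire kernel expansion can be evaluated at the price of one kernel entry. We do not claim that the hard matrices arise from any particular nonlinear kernel.

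An unregularized bias $b$ does not make the problem easier. Given $z_1,\dots,z_m$, form the $2m$ examples $(z_i,+1)$ and $(-z_i,-1)$. The objective with a bias is convex and even in $b$, and at $b=0$ it equals $f(w)$. Hence an $\epsilon$-accurate pair $(w,b)$ gives an $\epsilon$-accurate solution $w$ of Eq. 1. The bound of Theorem 3 therefore applies to solvers with a bias on $2m$ examples.

## 7 Conclusions

We determined, up to logarithmic factors, how many inner products a deterministic SVM solver needs. The answer is the cost of the best batch method. Within this model, the worst-case advantage of Pegasos depends on its random choices, and no deterministic rule for ordering, selecting or preconditioning the examples can replace them. The same construction shows that conjugate gradients makes optimal deterministic use of linear information on large systems.

Two questions remain open. One is whether the logarithmic gap in Eq. 2 can be closed. The other is whether a deterministic algorithm that exploits the coordinates of the examples can train an SVM in nearly linear time.

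## References

1. Agarwal, A., Bottou, L.: A lower bound for the optimization of finite sums. In: ICML (2015)
2. Arjevani, Y., Shamir, O.: Dimension-free iteration complexity of finite sum optimization problems. In: NIPS (2016)
3. Bhattacharjee, R., Dexter, G., Musco, C., Ray, A., Sachdeva, S., Woodruff, D.P.: Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. In: ITCS (2024)
4. Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B.: The gradient complexity of linear regression. In: COLT (2020)
5. Cesa-Bianchi, N., Mansour, Y., Shamir, O.: On the complexity of learning with kernels. In: COLT (2015)
6. Chattopadhyay, A., Mande, N.S., Sanyal, S., Sherif, S.: Lifting to parity decision trees via stifling. In: ITCS (2023)
7. Chou, A.W.: On the optimality of Krylov information. J. Complexity **3** (1987)
8. Drori, Y., Taylor, A.B.: Efficient first-order methods for convex minimization: a constructive approach. Math. Program. **184** (2020)
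9. Forster, J.: A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci. **65** (2002)
10. Gurvits, L.: Classical complexity and quantum entanglement. J. Comput. Syst. Sci. **69** (2004)
11. Hsieh, C., Chang, K., Lin, C., Keerthi, S., Sundararajan, S.: A dual coordinate descent method for large-scale linear SVM. In: ICML (2008)
12. Joachims, T.: Training linear SVMs in linear time. In: KDD (2006)
13. Kacham, P., Woodruff, D.P.: Lower bounds on adaptive sensing for matrix recovery. In: NeurIPS (2023)
14. Karmarkar, I., O'Carroll, L., Sidford, A.: Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347 (2026)
15. Kashin, B.S.: Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. **41** (1977)
16. Kornowski, G., Shamir, O.: The oracle complexity of simplex-based matrix games. arXiv:2412.06990
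17. Leventhal, D., Lewis, A.S.: Randomized methods for linear constraints: convergence rates and conditioning. Math. Oper. Res. **35** (2010)
18. Liu, Y., Zhao, H., Xu, Y., Yue, P., Fang, C.: Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218 (2023)
19. Lovett, S., Meka, R.: Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. **44** (2015)
20. Lu, Y., Guo, W., De Sa, C.: GraB: finding provably better data permutations than random reshuffling. In: NeurIPS (2022)
21. Lyubarskii, Y., Vershynin, R.: Uncertainty principles and vector quantization. IEEE Trans. Inf. Theory **56** (2010)
22. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity **8** (1992)
23. Nesterov, Y.: Smooth minimization of non-smooth functions. Math. Program. **103** (2005)
24. Rashtchian, C., Woodruff, D.P., Zhu, H.: Vector-matrix-vector queries for solving linear algebra, statistics, and graph problems. In: APPROX/RANDOM (2020)
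25. Raz, R., McKenzie, P.: Separation of the monotone NC hierarchy. Combinatorica **19** (1999)
26. Reis, V., Rothvoss, T.: Linear size sparsifier and the geometry of the operator norm ball. In: SODA (2020)
27. Shalev-Shwartz, S., Singer, Y., Srebro, N., Cotter, A.: Pegasos: primal estimated sub-gradient solver for SVM. Math. Program. **127**, 3–30 (2011)
28. Sun, R., Ye, Y.: Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. Math. Program. **185** (2021)
29. Traub, J.F., Woźniakowski, H.: On the optimal solution of large linear systems. J. ACM **31** (1984)
30. Tropp, J.A.: An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. **8** (2015)
31. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: NIPS (2016)
32. Wu, W., Fang, C.: Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095 (2026)
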